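# Teaching an Online Perceptron from a Finite Pool Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imagine a teacher who knows her student perfectly but must take every exercise from one textbook. She may order and repeat the exercises as she likes. Can she tell whether the student can be taught at all? If the student is an online perceptron and the teacher may invent her own items, a single item is known to suffice. We show that with a finite pool of correctly labeled items, the question is undecidable. This holds for one fixed pool and one fixed target in dimension ten, for both exact and approximate teaching, even though the weights stay bounded. Hence no computable function bounds the length of the shortest teaching sequence. Two features of our pool take values in $\mathbb{Q}(\sqrt2)$ and the rest are rational. This is sharp: with only one such feature, the teaching dimension is computable.

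## 1 Introduction

The teaching dimension is the least number of items that bring a known learner to a given target [6]. Zhang, Ohannessian, Sen, Alfeld and Zhu [16] studied it for the online perceptron. They showed that one item teaches exactly when the initial weights are known, and that three teach approximately when they are not. Their teacher manufactures her items, and in the second result she places some of them on the target boundary. We keep their learner, their teaching goals and their rule for labeling items, and ask whether a teacher restricted to a finite pool can even determine that a teaching sequence exists.

Later work gives convergence rates for teaching gradient learners, including from sufficiently rich pools [9, 10], and teaching sets for batch kernel perceptrons [8]. The closest hardness result we know is due to Chatziafratis, Roughgarden and Wang [5]: online gradient descent, fed its data in a prescribed order, can simulate polynomial-space computations. We simulate arbitrary computations in fixed dimension, and no reordering of the data can produce a false answer. Caro [4] proves undecidability for the teaching dimension of concept classes specified by programs, whereas our input is a finite list of vectors. General piecewise affine systems are known to be universal [7], and the idea of storing a counter in an irrational rotation comes from Miller's work on timed automata [11]. Our task is to make the perceptron rule itself enforce such a computation.

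Algorithm 1 recalls the learner [14] in the form used in [16].

**Algorithm 1** Online Perceptron

1. Parameters: initial weights $\mathbf w_0\in\mathbb R^d$ and learning rate $\eta>0$.
2. **for** each item $(\mathbf x_t,y_t)$, $t=1,2,\dots$ **do**
3. &emsp; **if** $y_t\langle \mathbf w_{t-1},\mathbf x_t\rangle\le 0$ **then** $\mathbf w_t\leftarrow \mathbf w_{t-1}+\eta y_t\mathbf x_t$
4. &emsp; **else** $\mathbf w_t\leftarrow \mathbf w_{t-1}$

An item is *consistent* with a target $\mathbf w^*\neq0$ if $y=\mathrm{sign}\langle \mathbf w^*,\mathbf x\rangle$, where $\mathrm{sign}(0)=-1$. The update depends only on $\mathbf z=y\mathbf x$. A vector $\mathbf z$ comes from a consistent item exactly when $\langle \mathbf w^*,\mathbf z\rangle\ge0$, since one can then take $(\mathbf x,y)=(-\mathbf z,-1)$. We therefore identify items with such vectors, and say that $\mathbf z$ *fires* at $\mathbf w$ if $\langle \mathbf w,\mathbf z\rangle\le0$. After dividing the weights by $\eta$, we may assume $\eta=1$. We write $\mathbf e_i$ for the standard basis vectors and $\{t\}$ for the fractional part of a real number $t$.

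## 2 Pools with a Computable Teaching Dimension

The teacher knows $\mathbf w_0$ and $\eta$, and holds a finite *pool* $P$ of items consistent with $\mathbf w^*$. In this section we identify two settings in which she can compute an optimal sequence or learn that none exists.

**Definition 1.** *Let $\mathcal A_{\mathbf w_0}(S)$ be the weight vector after the sequence $S$, and let $0\le\epsilon<1$. The **Pool Teaching Dimension** $TD_\epsilon(\mathbf w^*,\mathbf w_0,P)$ is the least length of a sequence $S$ of items of $P$, repetitions allowed, such that $\mathbf w=\mathcal A_{\mathbf w_0}(S)$ is nonzero and*

$$1-\frac{\langle \mathbf w,\mathbf w^*\rangle}{\|\mathbf w\|\,\|\mathbf w^*\|}\le\epsilon. \tag{1}$$

*It is $\infty$ if there is no such sequence.*

The case $\epsilon=0$ is exact teaching. In algorithmic statements, $\epsilon$ is rational and all vectors have entries in $\mathbb Q(\sqrt2)$, given as pairs of rationals. A *feature* (coordinate) is *irrational* if it takes an irrational value on some item of $P$.

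We need the perceptron cycling theorem [3], which Amaldi and Hauser [1] made quantitative. For completeness we prove the version we use.

**Lemma 1.** *For every finite $Z\subset\mathbb Q(\sqrt2)^m$ and rational $\theta\ge0$, one can compute $M$ with the following property. If $\mathbf w_t=\mathbf w_{t-1}+\mathbf z_t$ with $\mathbf z_t\in Z$ and $\langle \mathbf w_{t-1},\mathbf z_t\rangle\le\theta$ for all $t$, then $\|\mathbf w_t\|^2\le\|\mathbf w_0\|^2+M^2$ for all $t$.*

*Proof.* Let $\mathcal V$ be the family of subspaces spanned by subsets of $Z$, including the zero subspace. Let $R$ bound the norms in $Z$. Choose $\kappa>0$ with $\mathrm{dist}(\mathbf z,V)\ge\kappa$ whenever $V\in\mathcal V$ and $\mathbf z\in Z\setminus V$. Define

$$M_0=0,\qquad D_j=(\theta+R^2+RM_j)/\kappa,\qquad M_{j+1}=M_j+D_j+1,$$

$$\Phi(\mathbf w)=\max_{V\in\mathcal V}\left(\mathrm{dist}(\mathbf w,V)^2+M_{\dim V}^2\right).$$

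Since $\|\mathbf w\|^2\le\Phi(\mathbf w)\le\|\mathbf w\|^2+M_m^2$, it suffices to show that a step $\mathbf w'=\mathbf w+\mathbf z$ does not increase $\Phi$. Let $V$, of dimension $j$, attain the maximum at $\mathbf w'$. We show that $\mathrm{dist}(\mathbf w,V)\ge\mathrm{dist}(\mathbf w',V)$.

This is clear if $\mathbf z\in V$. Otherwise write $\mathbf z=\Pi_V\mathbf z+\zeta\mathbf n$, where $\Pi_V$ is the orthogonal projection, $\mathbf n\perp V$ is a unit vector, and $\zeta\ge\kappa$. Comparing $V$ with the zero subspace gives $\|\Pi_V\mathbf w'\|\le M_j$. Comparing it with $V+\mathbb R\mathbf z$ gives $\langle \mathbf w',\mathbf n\rangle^2\ge M_{j+1}^2-M_j^2>D_j^2$. On the other hand,

$$\zeta\langle \mathbf w',\mathbf n\rangle=\langle \mathbf w',\mathbf z\rangle-\langle\Pi_V\mathbf w',\mathbf z\rangle\le\theta+R^2+RM_j,$$

so $\langle \mathbf w',\mathbf n\rangle\le D_j$. Hence $\langle \mathbf w',\mathbf n\rangle<0$, and $\langle \mathbf w,\mathbf n\rangle=\langle \mathbf w',\mathbf n\rangle-\zeta$ is larger in absolute value. The two vectors have the same component orthogonal to $V+\mathbb R\mathbf z$, which proves the claim. □

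**Theorem 1.** *There is an algorithm that computes $TD_\epsilon(\mathbf w^*,\mathbf w_0,P)\in\mathbb N\cup\{\infty\}$ whenever no item of $P$ lies on the target boundary, or $P$ has at most one irrational feature.*

*Proof.* It is enough to decide finiteness, since a finite value can be found by exhaustive search. Lemma 1 gives a computable bound $B$ on the norm of every reachable weight vector.

**Case 1: no item lies on the boundary.** This is Novikoff's argument [13]. Each update raises $\langle \mathbf w,\mathbf w^*\rangle$ by at least $\gamma=\min_{\mathbf z\in P}\langle \mathbf z,\mathbf w^*\rangle>0$. So there are at most $2B\|\mathbf w^*\|/\gamma$ updates, and we can try all sequences up to that length.

**Case 2: only the first feature may be irrational.** Multiplying $\mathbf w_0$ and $P$ by a common positive integer does not change the problem. So assume that each item has the form $\mathbf z=\mathbf m+b\sqrt2\,\mathbf e_1$ with $\mathbf m\in\mathbb Z^d$ and $b\in\mathbb Z$. Every reachable vector then has the form

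$$\mathbf w_0+\mathbf k+\{n\sqrt2\}\,\mathbf e_1,\qquad n\in\mathbb Z,\quad \mathbf k\in K,$$

where $K$ is the finite set of integer vectors of norm at most $2B+1$. We call this the vertex $(n,\mathbf k)$. Put $\rho=\{n\sqrt2\}$. If $\mathbf z$ fires, the vertex moves to $(n+b,\ \mathbf k+\mathbf m+\lfloor\rho+b\sqrt2\rfloor\mathbf e_1)$.

For fixed $\mathbf k$ and $\mathbf z$, the firing condition, the value of the floor, and the goal (1) are determined by finitely many polynomial inequalities in $\rho$. We can therefore compute a finite partition of $[0,1)$ into points and open intervals, with algebraic endpoints, on whose cells all of them are constant. Refine it to be invariant under $\rho\mapsto\{-\rho\}$. For $n\ge0$, let $u_n$ be the cell containing $\{n\sqrt2\}$. The letter $u_n$ determines all moves from the vertices $(\pm n,\mathbf k)$, and which of these vertices meet the goal.

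Teaching is possible exactly when every set of vertices that contains $(0,\mathbf 0)$ and is closed under moves within $\mathbb Z\times K$ contains a goal vertex. A set of vertices is described by $2|K|$ subsets of $\mathbb N$. Moves change $n$ by bounded amounts, so only finitely many cross $n=0$. The condition is thus a monadic second-order sentence about the word $u=u_0u_1\cdots$.

We now use Semënov's theorem ([15]; see [2, Section 3]). Suppose we are given an algorithm computing the letters of $u$. Suppose a second algorithm maps each finite word $v$ to a number $L$ such that $v$ either occurs in every length-$L$ window of $u$, or does not occur after position $L$. Then monadic second-order sentences about $u$ can be decided.

Our letters are computable. A word $v$ occurs at position $n$ exactly when $\{n\sqrt2\}$ lies in a computable finite union $I_v$ of points and intervals with algebraic endpoints. If $I_v$ contains an interval of length $\lambda>0$, find $L_0$ such that the first $L_0$ points $\{n\sqrt2\}$ leave only gaps shorter than $\lambda$ on the circle. Any $L_0$ consecutive points of the orbit are a rotated copy of these, so $L=L_0+|v|$ works. Otherwise $I_v$ is finite. Each of its points equals $\{n\sqrt2\}$ for at most one $n$, which we find by testing membership in $\mathbb Z[\sqrt2]$. This again gives $L$, so Semënov's theorem applies. □

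## 3 Undecidability with Two Irrational Features

By Theorem 1, an undecidable family needs boundary items and at least two irrational features. We now show that these suffice.

**Theorem 2.** *Let $H\subseteq\mathbb N$ be recursively enumerable and let $0\le\epsilon<1$. There are an ordered pool $P\subset\mathbb Q(\sqrt2)^{10}$ with two irrational features, consistent with $\mathbf w^*=\mathbf e_{10}$, and a computable sequence of initial vectors $\mathbf w_0^{(j)}$, such that:*

1. *If $j\in H$, then cycling through $P$ in order brings the perceptron from $\mathbf w_0^{(j)}$ to a positive multiple of $\mathbf w^*$ at some finite time.*
2. *If $j\notin H$, then $TD_\epsilon(\mathbf w^*,\mathbf w_0^{(j)},P)=\infty$.*

Take $H$ to be the halting set. Then finiteness of the teaching dimension is undecidable at every accuracy between $0$ and $\epsilon$. No computable function of $j$ bounds its finite values, since otherwise exhaustive search would decide $H$. It is also undecidable whether ordinary cyclic training ever reaches the target.

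The proof passes through a teacher who is obliged to follow a flow chart.

**Definition 2.** *A **syllabus** in $\mathbb R^m$ is a finite directed multigraph with a start node $q_0$ and a set of final nodes not containing $q_0$. Its edges are listed in a fixed order and labeled by vectors in $\mathbb Q(\sqrt2)^m$. A **run** from $\mathbf r_0$ starts in the configuration $(q_0,\mathbf r_0)$. In configuration $(q,\mathbf r)$, an edge $q\to q'$ with label $\mathbf v$ is **available** if $\langle \mathbf r,\mathbf v\rangle\le0$, and taking it leads to $(q',\mathbf r+\mathbf v)$.*

*A run is **greedy** if it always takes the first available edge, and **strict** if $\langle \mathbf r,\mathbf v\rangle<0$ at every step. It is **complete** if it ends on its first visit to a final node, with $\mathbf r=0$.*

The difficulty is to impose a syllabus on a teacher who is free to ignore it. If some items sum to zero, then at every weight vector at least one of them fires. So the items of a closed loop cannot all be switched off while another part of the syllabus is running. We will therefore tolerate moves made out of turn, and use a three-dimensional *clock* to record permanently that the teacher has left the syllabus.

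**Lemma 2.** *For every syllabus in $\mathbb R^m$ and every $0\le\epsilon<1$, there are an ordered pool $P$ in $\mathbb R^{m+8}$, consistent with $\mathbf w^*=\mathbf e_{m+8}$, and a rational affine map $\mathbf r_0\mapsto\mathbf w_0$, such that the following hold whenever $\|\mathbf r_0\|\le3$.*

*(a) If no run from $\mathbf r_0$ reaches a final node, then $TD_\epsilon(\mathbf w^*,\mathbf w_0,P)=\infty$.*

*(b) Every complete run yields a sequence that teaches $\mathbf w^*$ exactly. If the run is strict, every item of this sequence fires with $\langle \mathbf w,\mathbf z\rangle<0$.*

*(c) If there is a complete greedy run, then cycling through $P$ reaches a positive multiple of $\mathbf w^*$.*

*The pool has as many irrational features as the set of edge labels.*

*Proof.* We describe the pool in three parts and then verify its properties.

**Encoding the syllabus.** Take two copies of each node, one on each of two sides, and let every edge switch sides. This does not change the runs. Number the resulting nodes $q=1,2,\dots$ and put $\mathbf u_q=(q^2-1,\,2q)/(q^2+1)$. Let $\mathbf s_q\in\mathbb Q^4$ be $(\mathbf u_q,\mathbf 0)$ or $(\mathbf 0,\mathbf u_q)$, according to the side of $q$. These are distinct unit vectors with nonnegative inner products, and the two ends of an edge have orthogonal vectors. Set

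$$g=1-\max_{q\ne q'}\langle \mathbf s_q,\mathbf s_{q'}\rangle\in(0,1].$$

By Lemma 1, $\mathbf r$ is uniformly bounded over all runs with $\|\mathbf r_0\|\le3$. Fix a rational $\delta>0$ with $\delta^2|\langle \mathbf r,\mathbf v\rangle|<g$ for all such $\mathbf r$ and all labels $\mathbf v$. Encode a configuration, and an edge $e:q'\to q''$ with label $\mathbf v$, by

$$\mathbf p(q,\mathbf r)=(\mathbf s_q,\ \delta\mathbf r),\qquad \mathbf z_e=(\mathbf s_{q''}-\mathbf s_{q'},\ \delta\mathbf v).$$

For every configuration of a run,

$$1+\langle \mathbf p(q,\mathbf r),\mathbf z_e\rangle\ \begin{cases}=\delta^2\langle \mathbf r,\mathbf v\rangle&\text{if }q=q',\\ \ge g+\delta^2\langle \mathbf r,\mathbf v\rangle>0&\text{otherwise.}\end{cases} \tag{2}$$

Thus $e$ is available exactly when $1+\langle \mathbf p,\mathbf z_e\rangle\le0$, and then $\mathbf p+\mathbf z_e$ encodes the next configuration. The clock will supply the constant $1$.

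**The clock.** Consider all sequences that start at some $\mathbf p(q_0,\mathbf r_0)$ with $\|\mathbf r_0\|\le 3$ and add a vector $\mathbf z_e$ only when $\langle \mathbf p,\mathbf z_e\rangle\le19$. By Lemma 1, one number $L$ bounds $\|\mathbf p\|$ and every $|\langle \mathbf p,\mathbf z_e\rangle|$ along all of them. Fix an integer $N\ge10$ with $N^2>L+21$, and let

$$\mathbf a=(N,0,0),\qquad \mathbf b=\left(\tfrac{10}{N},\,2N,\,0\right),\qquad \mathbf c=\left(-\tfrac2N,\ \tfrac{10}{N^3}-\tfrac1N,\ 2N\right).$$

Then $\langle \mathbf a,\mathbf b\rangle=10$ and $\langle \mathbf a,\mathbf c\rangle=\langle \mathbf b,\mathbf c\rangle=-2$. Both $\|\mathbf b\|^2$ and $\|\mathbf c\|^2$ lie in $[4N^2,4N^2+1]$.

Let $\boldsymbol\sigma_0$ be the rational vector whose inner products with $\mathbf a,\mathbf b,\mathbf c$ are $-19,-13,5$. The clock is in *state* $(i,h,k)$ when it equals $\boldsymbol\sigma=\boldsymbol\sigma_0+i\mathbf a+h\mathbf b+k\mathbf c$. In that state,

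$$\begin{aligned}
\langle\boldsymbol\sigma,\mathbf a\rangle&=N^2i+10h-2k-19,\\
\langle\boldsymbol\sigma,\mathbf c\rangle&=\|\mathbf c\|^2k-2i-2h+5,\\
\langle\boldsymbol\sigma,-\mathbf b\rangle&=-\|\mathbf b\|^2h-10i+2k+13,\\
\langle\boldsymbol\sigma,\mathbf b-\mathbf a-\mathbf c\rangle&=(\|\mathbf b\|^2-8)h-\|\mathbf c\|^2k-(N^2-12)i+1.
\end{aligned}\tag{3}$$

Write $\boldsymbol\sigma^*$ for the clock vector in state $(1,2,1)$.

**The pool.** Split $\mathbb R^{m+8}$ as $\mathbb R^3\times\mathbb R^{m+4}\times\mathbb R$, and fix a rational $\ell$ with $0<\ell<(1-\epsilon)/(3N)$. The initial vector is $\mathbf w_0=(\boldsymbol\sigma_0+2\mathbf b,\ \mathbf p(q_0,\mathbf r_0),\ \ell)$, so the clock starts in state $(0,2,0)$. The items, in order, are

$$\begin{aligned}
\mathrm{Step}_e&=(\mathbf a,\ \mathbf z_e,\ 0)&&\text{for each edge }e,\text{ in the listed order},\\
\mathrm{Wind}&=(\mathbf c,\ \mathbf 0,\ 0),\\
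\mathrm{Finish}_q&=\left(-\boldsymbol\sigma^*,\ -\mathbf p(q,\mathbf 0),\ (\|\boldsymbol\sigma^*\|^2+1-g/2)/\ell\right)&&\text{for each final node }q,\\
\mathrm{Drop}&=(-\mathbf b,\ \mathbf 0,\ 0),\\
\mathrm{Reset}&=(\mathbf b-\mathbf a-\mathbf c,\ \mathbf 0,\ 0).
\end{aligned}$$

All last coordinates are nonnegative, so the pool is consistent with $\mathbf w^*$. Irrational entries occur only in the blocks $\delta\mathbf v$.

**Verification.** Consider any sequence of items, up to the first time a Finish item fires. We claim that the weights are $(\boldsymbol\sigma,\mathbf p,\ell)$, that $\mathbf p$ has moved only by steps with $\langle \mathbf p,\mathbf z_e\rangle\le19$, and that the clock state lies in

$$\Omega=\big(\{0,1\}\times\{0,1,2\}\times\{0\}\big)\ \cup\ \big(\{1\}\times\{0,1,2\}\times\{1\}\big)\ \cup\ \big(\{0,1\}\times\{0,1\}\times\{-1\}\big).$$

This holds initially. While it holds, the items behave as follows.

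| Item | Fires | New clock state |
|---|---|---|
| $\mathrm{Step}_e$ | only if $i=0$ and $\langle \mathbf p,\mathbf z_e\rangle\le19$ | $(1,h,k)$ |
| Wind | exactly if $k=-1$ or the state is $(1,2,0)$ | $(i,h,k+1)$ |
| Drop | exactly if $h\ge1$ | $(i,h-1,k)$ |
| Reset | exactly in states $(1,0,0)$, $(1,0,1)$, $(1,1,1)$ | $(0,h+1,k-1)$ |

For the first row, $\langle\boldsymbol\sigma,\mathbf a\rangle\ge N^2-21>L$ when $i=1$. When $i=0$ we have $k\le0$, so $\langle\boldsymbol\sigma,\mathbf a\rangle\ge-19$. The second and third rows are read directly from (3).

For the last row, the fourth expression in (3) differs from $N^2(4h-4k-i)$ by at most $16$. So it has the sign of $4h-4k-i$ when that integer is nonzero. On $\Omega$, the integer is negative exactly at the three listed states. It vanishes only at $(0,0,0)$, where the expression equals $1$.

Every transition in the table stays in $\Omega$, so the claim follows by induction. Note also that Wind, Drop and Reset never fire on a tie.

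Call a clock state *live* if $h+k\ge2$. Only Wind increases $h+k$. It does so either from the live state $(1,2,0)$, or from a state with $k=-1$, in which case the new sum is at most $1$. Hence **a clock that stops being live never becomes live again.** The four live states form the cycle

$$(0,2,0)\xrightarrow{\ \mathrm{Step}\ }(1,2,0)\xrightarrow{\ \mathrm{Wind}\ }(1,2,1)\xrightarrow{\ \mathrm{Drop}\ }(1,1,1)\xrightarrow{\ \mathrm{Reset}\ }(0,2,0). \tag{4}$$

The only live state with $i=0$ is $(0,2,0)$, and there $\langle\boldsymbol\sigma,\mathbf a\rangle=1$. By (2) and induction, whenever the clock is live, $\mathbf p$ encodes a configuration of a run. Moreover, in state $(0,2,0)$, the item $\mathrm{Step}_e$ fires exactly when $e$ is available.

Next,

$$\langle \mathbf w,\mathrm{Finish}_q\rangle=\langle\boldsymbol\sigma^*-\boldsymbol\sigma,\boldsymbol\sigma^*\rangle+1-g/2-\langle \mathbf p,\mathbf p(q,\mathbf 0)\rangle. \tag{5}$$

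**Case 1: $\boldsymbol\sigma\ne\boldsymbol\sigma^*$.** Then $\boldsymbol\sigma^*-\boldsymbol\sigma=(1-i)\mathbf a+(2-h)\mathbf b+(1-k)\mathbf c$ has nonnegative integer coefficients, not all zero. By (3), each of $\mathbf a,\mathbf b,\mathbf c$ has inner product at least $N^2-1>L$ with $\boldsymbol\sigma^*$. Since $\|\mathbf p\|\le L$, the quantity (5) is positive.

**Case 2: $\boldsymbol\sigma=\boldsymbol\sigma^*$.** The clock is live, so $\mathbf p=\mathbf p(q',\mathbf r)$ for a configuration of a run. Then (5) equals $-g/2$ if $q'=q$, and is at least $g/2$ otherwise.

To prove (a), suppose that no run reaches a final node. By the two cases, no Finish item ever fires. On $\Omega$ we have $|\langle\boldsymbol\sigma,\mathbf b\rangle|\ge1$, so $\|\mathbf w\|\ge1/\|\mathbf b\|\ge1/(3N)$. The cosine in (1) is therefore always at most $3N\ell<1-\epsilon$.

To prove (b), feed $\mathrm{Step}_e$, Wind, Drop, Reset for each edge $e$ of the run except the last. For the last edge, which ends at a final node $q$, feed $\mathrm{Step}_e$, Wind, $\mathrm{Finish}_q$. All these items fire, and the last one cancels every coordinate except the final, positive one. A tie can occur only at a Step, and by (2) only if the run has a tie there.

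To prove (c), consider one pass through $P$ from clock state $(0,2,0)$. The Step of the first available edge fires. This sets $i=1$ and blocks the remaining Steps. Then Wind fires. If the new node is final, its Finish item fires. Otherwise Drop and Reset complete the cycle (4). The updates are thus those of (b) for the greedy run. □

*Proof of Theorem 2.* By Minsky's theorem [12], there is a counter machine that halts exactly when its first counter starts at some $j\in H$, with the other counters starting at zero. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if not.

Following [12], store the counters as the exponents of distinct primes in one integer $n$, initially $2^j$. Each non-halting state $q$ then has a modulus $b$ and acts by

$$n=bn'+t\ \longmapsto\ an'+t\qquad(0\le t<b), \tag{6}$$

where the positive integer $a$ and the next state depend only on $q$ and $t$. For the counter stored at the prime $\pi$, an increment has $b=1$ and $a=\pi$. A branch has $b=\pi$, with $a=1$ if $t=0$ and $a=\pi$ otherwise.

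We build a syllabus in $\mathbb R^2$ with $\mathbf r_0=(\{2^j\sqrt2\},0)$. Each coordinate $r_i$ stays in $\mathbb Z[\sqrt2]$. Let $n_i$ be its coefficient of $\sqrt2$. We use two gadgets, each with its own internal nodes.

- **Change$(i,a)$**, for $a\in\mathbb Z$, consists of an edge labeled $(\{a\sqrt2\}-1)\mathbf e_i$, then two parallel edges labeled $-\mathbf e_i$ and $\mathbf 0$ in that order, then an edge labeled $\mathbf e_i$. Every traversal adds $a$ to $n_i$. If $r_i\in[0,1)$, the greedy run passes through, with $r_i$ lying successively in $[-1,1)$, $[-1,0)$ and $[0,1)$.
- **Zero$(i)$** is a path labeled $\mathbf e_i,-\mathbf e_i,-\mathbf e_i,\mathbf e_i$. It can be traversed exactly when $r_i=0$, and it leaves $\mathbf r$ unchanged. If $r_i\in[0,1)$, its first edge is available exactly when $n_i=0$.

For each non-halting state $q$, create nodes $q^0,\dots,q^{b-1}$ and $\bar q^{\,0},\dots,\bar q^{\,b-1}$, with entry node $q^0$. Each has two outgoing paths, listed in the following order.

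- From $q^t$, the first path is Zero$(1)$, leading to $\bar q^{\,t}$. The second is Change$(1,-1)$, followed by Change$(2,1)$ if $t=b-1$, and leads to $q^{(t+1)\bmod b}$.
- From $\bar q^{\,t}$, the first path is Zero$(2)$, Change$(1,t)$, leading to the entry node of the next machine state. The second is the loop Change$(2,-1)$, Change$(1,a)$.

The halting state has one node. Its first path is Zero$(1)$, leading to the final node, and its second is the loop Change$(1,-1)$. The start node is the entry node of the machine's initial state.

Suppose that a run enters a non-halting state $q$ with $(n_1,n_2)=(n,0)$. It can pass Zero$(1)$ only after exactly $n$ decrements, and then it reaches $\bar q^{\,t}$ with counters $(0,n')$, where $n=bn'+t$. It can pass Zero$(2)$ only after exactly $n'$ loops. So if it reaches another machine state, it reaches the correct one, with counters $(an'+t,0)$ as in (6). Hence a run can reach the final node only if $j\in H$.

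The greedy run has $\mathbf r\in[0,1)^2$ between gadgets, and leaves each loop as soon as the tested counter vanishes. If $j\in H$, it therefore reaches the final node with $\mathbf r=0$. Parts (a) and (c) of Lemma 2 finish the proof. □

The gadget Zero uses the fact that Algorithm 1 updates on ties. With three more dimensions, we can remove this dependence.

**Theorem 3.** *Let $H$ and $\epsilon$ be as in Theorem 2. There are a pool $P\subset\mathbb Q(\sqrt2)^{13}$, consistent with $\mathbf w^*=\mathbf e_{13}$, and a computable sequence $\mathbf w_0^{(j)}$, such that:*

1. *If $j\in H$, some sequence teaches $\mathbf w^*$ exactly from $\mathbf w_0^{(j)}$, and all its items fire with $\langle \mathbf w,\mathbf z\rangle<0$.*
2. *If $j\notin H$, then $TD_\epsilon(\mathbf w^*,\mathbf w_0^{(j)},P)=\infty$.*

*Consequently, teachability is undecidable however the learner treats ties.*

*Proof.* We keep the flow chart of Theorem 2, but test a counter against a shrinking tolerance $r_3$. The syllabus lies in $\mathbb R^5$, with

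$$\mathbf r_0=\left(\{2^j\sqrt2\},\ 0,\ (\sqrt2-1)^{j+2},\ 0,\ 2\right).$$

Between gadgets we always have $r_5=2$. For vectors $\mathbf v$ with $v_5=0$, define three auxiliary gadgets.

- **Add$(\mathbf v)$** is the path labeled $\mathbf v-4\mathbf e_5,\ 4\mathbf e_5$. It adds $\mathbf v$, and can be traversed strictly if $\langle \mathbf r,\mathbf v\rangle<8$.
- **Test$(\mathbf v)$** is an edge labeled $\mathbf v$, followed by Add$(-\mathbf v)$. It requires $\langle \mathbf r,\mathbf v\rangle\le0$ and leaves $\mathbf r$ unchanged.
- **Free$(i)$** is a node with four loops, Add$(\pm\mathbf e_i)$ and Add$(\pm(\sqrt2-1)\mathbf e_i)$. It can move $r_i$ between any two points of the dense set $\mathbb Z[\sqrt2]\cap[0,1)$ while keeping it in $(-1,2)$.

Let $A$ be the largest absolute value of a counter change in the flow chart, and put $\lambda=1/(1+A)$. The new Change$(i,a)$ offers a choice between Add$(\{a\sqrt2\}\mathbf e_i)$ and Add$((\{a\sqrt2\}-1)\mathbf e_i)$, and continues with

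$$\mathrm{Free}(4),\quad\mathrm{Test}(\mathbf e_4-\lambda\mathbf e_3),\quad\mathrm{Free}(3),\quad\mathrm{Test}(\mathbf e_3-\mathbf e_4).$$

The new Zero$(i)$ is Test$(\mathbf e_i-\mathbf e_3)$, Test$(-\mathbf e_i-\mathbf e_3)$, so it requires $|r_i|\le r_3$. The old final node receives the loops of Free$(3)$ and Free$(4)$, and an edge labeled $-2\mathbf e_5$ to a new node, which is now the only final one.

First consider an arbitrary run. Each Change leaves $r_3$ at most $\lambda$ times its previous value. After $\tau$ Change gadgets, therefore,

$$r_3\le2^{-j-2}\lambda^\tau\qquad\text{and}\qquad |n_i|\le2^j+\tau A\le2^j\lambda^{-\tau}\quad(i=1,2).$$

If the run passed Zero$(i)$ with $n_i\ne0$, we would have $|r_i|\le1/(4|n_i|)$. Write $r_i=n_i\sqrt2+\mu$ with $\mu\in\mathbb Z$. Then

$$1\le|2n_i^2-\mu^2|=|r_i|\cdot|2\sqrt2\,n_i-r_i|\le\frac{2\sqrt2\,|n_i|+1}{4|n_i|}<1,$$

a contradiction. So passing Zero$(i)$ still forces $n_i=0$. As in Theorem 2, the final node is reachable only if $j\in H$.

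Now let $j\in H$ and follow the computation of the machine. In each Change, choose the Add that keeps $r_i\in[0,1)$. Then choose $0<r_4<\lambda r_3$, followed by a new $r_3$ with $0<r_3<r_4$. Enter Zero$(i)$ when $n_i=0$, so that $r_i=0<r_3$. At the end, set $r_3=r_4=0$ and take the last edge. Every Test is strict, and every Add is entered with $\langle \mathbf r,\mathbf v\rangle\le4$. The run is thus strict and complete, and parts (a) and (b) of Lemma 2 give the two claims.

Finally, the sequence in the first claim has the same effect under every tie rule. Any weight vector reachable under another tie rule is also reachable under Algorithm 1, by omitting the items that caused no update. So the second claim holds under every tie rule as well. □

## 4 Discussions

Items on the target boundary shorten teaching in [16]. Here they make it undecidable, because they can cause updates forever without moving the learner along $\mathbf w^*$. The cycling theorem keeps those updates in a bounded region, but two irrational features let that region hold unbounded memory. The result concerns exact arithmetic: once the pool is rounded to rationals, Theorem 1 applies.

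Several questions remain. We have not tried to minimize the dimension, and we do not know the least $d$ for which teachability is undecidable. The tie-free construction uses four irrational features, which leaves the cases of two and three open. It would also be interesting to know whether undecidability persists when the irrational entries arise only from scaling integer items to unit length. Finally, the clock depends on the learner ignoring items that it already classifies correctly, so learners with smooth losses would need a different mechanism.
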